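# The Deterministic Query Complexity of Placing Online Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online median algorithm places facilities one at a time in an $n$-point metric space so that, for every $k$, the first $k$ facilities approximate an optimal $k$-median configuration. We ask how many distances it must inspect before it commits to its $k$th facility. For deterministic constant-competitive algorithms and unit weights, the answer is $\Theta(n^{4/3}k^{2/3})$, and a single polynomial-time algorithm attains this bound for all $k$. When $k$ is given in advance, roughly $nk(n/k)^{\varepsilon}$ queries are known to suffice for any fixed $\varepsilon>0$. Thus not knowing $k$, which costs only a constant factor in solution quality, costs a factor polynomial in $n/k$ in deterministic work. For arbitrary weights we obtain the same upper bound with an additive term $O(\ell n^{4/3+\varepsilon})$, where $\ell$ is logarithmic in the aspect ratio and the competitive ratio depends on $\varepsilon$.

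**Key words.** online median, $k$-median, query complexity, deterministic algorithms, sublinear algorithms

## 1. Introduction

A company intends to open stores one after another in a city with $n$ neighborhoods. It will never move a store, and it does not know how many it will be able to afford. Mettu and Plaxton [13] showed that it can choose an opening order in which every prefix has service cost within a constant factor of the best configuration of that size. Their algorithm surveys all $\binom n2$ distances before it names the first site. If the whole order is wanted, a quadratic survey is unavoidable. But the company may never open more than a few stores. How much of the city must it survey before it can safely open the first one, or the first $k$?

One might expect the first store to be no harder to place than an approximate 1-median. However, that store must also be useful in every larger configuration. Suppose the city consists of many tight clusters and a few stray points. A store on a stray point may be an excellent 1-median. Yet when the number of stores reaches the number of clusters, that store leaves a whole cluster unserved. Before committing to a site, the algorithm must rule out every such scenario. We determine the number of queries that this takes for a deterministic algorithm.

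### 1.1. Problem definitions

Fix a metric space $(U,d)$ with $n\ge2$ points and nonnegative weights $w$. For nonempty $X\subseteq U$, let $cost(X)=\sum_y w(y)d(y,X)$. Let $opt_k$ be the least cost of a set of at most $k$ points. Let $\ell=1+\log_2\Delta$, where $\Delta$ is the ratio of the largest distance to the smallest positive distance.

An online median algorithm announces the points of $U$, as *facilities*, in some order $z_0,z_1,\ldots,z_{n-1}$. Write $Z_k=\{z_0,\ldots,z_{k-1}\}$. The algorithm is *$c$-competitive* if $cost(Z_k)\le c\cdot opt_k$ for all $k$ on every instance. It knows $U$ and $w$, learns $d$ by querying one pair at a time, and may interleave queries with announcements. We count the queries made before the $k$th announcement.

We write $B(x,r)$ for a closed ball and $w(x,r)$ for its weight. If $A=B(x,r)$, then $cA=B(x,cr)$. As in [13],
$$value(x,r)=\sum_y w(y)\max\{0,r-d(x,y)\}.$$

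### 1.2. Previous work

The hierarchically greedy algorithm of [13] is deterministic, has competitive ratio below 30, and runs in $O(n^2+\ell n)$ time. Chrobak, Kenyon, Noga, and Young [6], Lin, Nagarajan, Rajaraman, and Williamson [12], and Chrobak and Hurand [5] obtain better ratios by nesting offline solutions computed for all values of $k$. To our knowledge, no previous deterministic constant-competitive algorithm for general metrics announces even one facility after $o(n^2)$ queries. In Euclidean space, Dupré la Tour and Saulpic [8] accelerate the algorithm of [13] using randomized hashing.

For known $k$, randomized algorithms achieve a constant ratio in $\tilde O(nk)$ time, and $\Omega(nk)$ time is necessary [14]. The deterministic method of Guha, Mishra, Motwani, and O'Callaghan [10] achieves a constant ratio in $\tilde O(nk(n/k)^\varepsilon)$ time for any fixed $\varepsilon>0$; see [7, Theorem 3.2]. Costa and Farokhnejad [7] obtain ratio $O(\log(n/k))$ deterministically in $\tilde O(nk)$ time. For $k=1$ and any fixed integer $h\ge2$, ratio $2h$ is achievable with $O(n^{1+1/h})$ deterministic queries [3, 17], and this tradeoff is tight [2].

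Two familiar procedures use only $n$ queries per facility. Distance-proportional sampling [1] is randomized and has expected ratio $O(\log k)$. Farthest-point traversal [9] is deterministic and 2-competitive for the $k$-center objective, which is the best possible ratio [11]. Our lower bound shows that it has no counterpart for the median objective.

### 1.3. Contributions

We prove three results about deterministic algorithms.

1. For $n\ge2^{21}c^2k$, a $c$-competitive algorithm needs $\Omega((n^2k/c)^{2/3})$ queries before its $k$th announcement, even for unit weights (Theorem 2.1). In particular, an algorithm that places its first facility after $O(n)$ queries has ratio $\Omega(\sqrt n)$.
2. For unit weights, a constant-competitive algorithm makes its $k$th announcement after $O(n^{4/3}k^{2/3})$ queries, for every $k$ (Theorems 4.3 and 4.9).
3. For arbitrary weights and fixed $\varepsilon>0$, a constant ratio is achievable with $O(n^{4/3}k^{2/3}+\ell n^{4/3+\varepsilon})$ queries (Theorem 5.1).

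The competitive ratios in the upper bounds are very large constants, and we have not tried to reduce them.

As in [13], our algorithm selects a ball far from the existing facilities and then descends through smaller balls to a point. Our query budget is too small to find the best ball, even approximately. We settle for a different guarantee: if the selected ball is poor, then many other balls are poor as well, so an optimal configuration also pays a large cost. The main difficulty is that later facilities may serve these other balls and so destroy the evidence. We show that this can happen only through a sequence of nearly equally poor choices, which would have to continue forever.

### 1.4. Outline

Section 2 proves the lower bound. Section 3 develops two subroutines. Section 4 presents and analyzes the algorithm. Section 5 treats arbitrary weights, and section 6 concludes.

## 2. Lower bound

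The *uniform metric* is the one in which all distinct points are at distance 1.

**Theorem 2.1.** *Let $c\ge1$ and $n\ge2^{21}c^2k$. Suppose a deterministic algorithm is $c$-competitive on all $n$-point unit-weight ultrametrics with positive distances in $\{1/n,1\}$. Then on the uniform metric it makes at least $(n^2k/c)^{2/3}/120$ queries before its $k$th announcement.*

*Proof.* Let $x=(n^2k/(160c))^{1/3}$. The hypothesis gives $2\sqrt{nk}\le x\le n/8$. Choose an integer $D$ with $x/2\le D<x$. By Lemma 2.2 below, the algorithm makes more than $D^2\ge x^2/4$ queries. ∎

The number of queries is nondecreasing in $k$. Hence, for fixed $c$ and sufficiently large $n$, the theorem gives the bound $\Omega(n^{4/3}k^{2/3})$ for all $k\le n$.

**Lemma 2.2.** *Let $D$ be an integer with $\sqrt{nk}\le D\le n/8$. If the algorithm announces $k$ facilities after at most $D^2$ queries to the uniform metric, then $c\ge kn^2/(160D^3)$.*

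*Proof.* Consider the graph whose edges are the queried pairs. Let $N$ consist of the $k$ announced points and all vertices of degree greater than $n/4$. Then
$$|N|\le k+8D^2/n\le9D^2/n\le n/4.$$
We partition $U\setminus N$ into $2D$ independent sets, each of size at least $s=\lfloor n/(8D)\rfloor\ge n/(16D)$.

Fewer than $2D$ vertices have degree greater than $D$. Choose $2D$ seeds in $U\setminus N$ that include all such vertices outside $N$, and start one class at each seed. Grow the classes greedily to size $s$. When we extend a class, the unavailable vertices are those in $N$, those already used, the neighbors of its seed, and the neighbors of its other members. They number at most $n/4+2Ds+n/4+sD<n$, so an extension exists. Each vertex left over has degree at most $D$, and can in turn be added to a class containing none of its neighbors.

Give distinct points of the same class distance $1/n$, and give all other distinct pairs distance 1. This ultrametric agrees with every answer, so the algorithm announces the same $k$ points on it. Those points lie in $N$. Hence $Z_{2D}$ misses at least $k$ classes and has cost at least $kn/(16D)$. One point from each class gives cost at most $|N|+1\le10D^2/n$. ∎

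## 3. Shortlists and descents

### 3.1. Shortlists

Our first subroutine reduces a set to a few candidates whose neighborhoods we can afford to examine exactly. It combines grouping, as in [10], with the rule of Charikar, Khuller, Mount, and Narasimhan [4] that picks a heavy small ball and deletes a larger one.

**Lemma 3.1.** *Let $(S,\rho)$ be an $m$-point metric space with nonnegative masses $\mu$ of total $V>0$. Let $\tau>0$ and $\Gamma\ge9$, and let $1\le h\le q$ be integers. With*
$$O\big(m\min\{m,q\}+\min\{m,h\lceil m/q\rceil\}^2\big)$$
*queries and time, we can compute a radius $\sigma\in[\tau,2\Gamma^3\tau]$, a set $P\subseteq S$ with $|P|\le q$, and masses $\nu$ on $P$ with $\nu(P)>0$, such that the following hold.*

(a) *The masses $\nu$ arise from $\mu$ by discarding some mass and moving the rest a distance of at most $\sigma$.*

(b) *Either $\nu(P)\ge V/4$, or every ball of radius $\Gamma\sigma/8$ has $\nu$-mass at most $2\nu(P)/h$.*

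(c) *For every nonempty $X\subseteq S$,*
$$\nu(P)+2\mu\{y:\rho(y,X)>\tau\}\ge\tfrac14V\min\{1,h/|X|\}.$$

*Proof.* A *pass* has parameters $(h',s,t)$ with $s\le t$, and acts on a set of total mass $W$ divided into groups. It queries all pairs within each group $G$. It then repeats the following in $G$, stopping after $h'$ repetitions or when $G$ is exhausted: pick a remaining point with the most remaining mass of $G$ within distance $s$, and delete all points of $G$ within distance $t$ of it. Afterward, let $a_G$ be the largest remaining mass of $G$ within distance $s$ of a remaining point, or 0 if no point remains.

The pass is *dense* if the total deleted mass is at least $W/2$. In that case each pick receives the mass that it deleted. Otherwise the pass is *sparse*, and each pick in $G$ receives mass exactly $a_G$, taken from what remained in its $s$-ball when it was picked. The picks of a group are more than $t$ apart, and there are $h'$ of them if $a_G>0$. So after a sparse pass, any ball of radius $t/2$ holds at most a $1/h'$ fraction of the output mass.

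Suppose that input mass at most $N$ is farther than $s/2$ from $X$, and that the groups have size at most $g$. The mass remaining in $G$ within distance $s/2$ of $X$ is at most $\min\{|X|,g\}\,a_G$. Hence, whether the pass is dense or sparse, its output mass is at least
$$\min\Big\{1,\frac{h'}{\min\{|X|,g\}}\Big\}\Big(\frac W2-N\Big).\tag{1}$$

We make two passes. The first has parameters $(h,2\tau,\Gamma^2\tau)$ and uses $\lceil m/q\rceil$ groups of size at most $q$. It moves mass by at most $\sigma_1$, where $\sigma_1=2\tau$ if it is sparse and $\sigma_1=\Gamma^2\tau$ if it is dense. The second treats all picks of the first as one group and has parameters $(q,3\sigma_1,\Gamma\sigma_1)$. Its output is $(P,\nu)$. Put $\sigma=4\sigma_1$ if it is sparse and $\sigma=(\Gamma+1)\sigma_1$ if it is dense. Part (a) and the resource bounds follow.

For (b), two dense passes leave mass at least $V/4$, while a sparse second pass gives the second alternative directly. Suppose the first pass is sparse and the second dense. The $\nu$-mass in a ball of radius $\Gamma\sigma/8$ then comes from first-pass picks in a ball of radius $\Gamma(\Gamma+1)\tau/4+2\Gamma\tau\le\Gamma^2\tau/2$. It is therefore at most a $1/h$ fraction of the first output, whose total is at most $2\nu(P)$.

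For (c), let $N=\mu\{y:\rho(y,X)>\tau\}$. Since $\tau+\sigma_1\le3\sigma_1/2$, bound (1) applies to both passes with this $N$. The two leading factors in (1) are at most 1, and their product is at least $\min\{1,h/|X|\}$, as one checks separately for $|X|\le q$ and $|X|>q$. This gives (c). Taking $X=S$ gives $\nu(P)>0$. ∎

Unless stated otherwise, we use $q=\max\{h,\lceil m^{1/3}h^{2/3}\rceil\}$. Then both the cost of Lemma 3.1 and the quantity $m|P|$ are $O(m^{4/3}h^{2/3})$.

**Lemma 3.2.** *Let $\beta\ge2^{13}$ and $r>0$. Let $S\subseteq U$ have positive weight, and suppose that the points within distance $r$ of $S$ weigh at most $h\,w(S)$. Apply Lemma 3.1 to $(S,d)$ with masses $w$, $\Gamma=9$, $\tau=2r/\beta$, and any $q\ge h$. Let $p\in P$ maximize $w(p,r/2)$. If $w(p,r/2)<a\le w(S)$, then the set $Y=\{u\in S:w(u,r/\beta)<a\}$ has weight at least $a/12$.*

*Proof.* Since $\sigma+r/\beta\le2917r/\beta<r/2$, every point of $S$ within distance $\sigma$ of $P$ lies in $Y$. Thus $\nu(P)\le w(Y)$. We may assume $Y\ne S$. Let $X$ be a maximal subset of $S\setminus Y$ with pairwise distances greater than $\tau$. The balls of radius $r/\beta$ about $X$ are disjoint, so $|X|\le h\,w(S)/a$. Every point of $S$ farther than $\tau$ from $X$ lies in $Y$. Part (c) gives $3w(Y)\ge a/4$. ∎

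### 3.2. Descents

A *$\beta$-descent* from a ball $A_0=B(p,R)$ consists of an *endpoint* $z$ and balls $A_t=B(y_t,r_t)$, where $r_t=R/2^t$, such that the following hold for all $t\ge0$.

(D1) $3A_t\subseteq B(z,\beta r_t)$.

(D2) If $w(A_{t+1})<a\le w(3A_t)$, then the points $u\in B(z,\beta r_t)$ with $w(u,r_t/\beta)<a$ have total weight at least $a/\beta$.

Thus a descent may enter a light ball only when there is substantial scattered weight nearby. To skip uneventful scales we use a tournament of the kind used for 1-medians [3, 17] and for 1-center with outliers [15].

**Lemma 3.3.** *Given a set $O$ of $m$ points, $O(m^{4/3})$ queries suffice to find a ball $B(y^*,s^*)$, with $y^*\in O$, that contains more than half of $O$ and satisfies $s^*\le6s$ for every ball $B(x,s)$ containing more than half of $O$.*

*Proof.* Place $O$ at the leaves of a tree of height 3 in which each node has at most $\lceil m^{1/3}\rceil$ children. Each leaf is its own winner. At an internal node, choose from the children's winners the one that needs the least radius to cover a strict majority of the leaves below the node. Each level takes $O(m^{4/3})$ queries.

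There is a root-to-leaf path at each node of which $B(x,s)$ holds a strict majority. The leaf of this path is within $s$ of $x$. If the winner at height $i-1$ is within $(2i-1)s$ of $x$, then the winning radius at height $i$ is at most $2is$. Two majorities intersect, so the winner at height $i$ is within $(2i+1)s$ of $x$. Take $i=3$. ∎

**Lemma 3.4.** *Assume unit weights and let $\beta=2^{13}$. A $\beta$-descent from $A_0=B(p,R)$, with endpoint $z\in18A_0$, can be computed with $O(n+|18A_0|^{4/3})$ queries. Moreover, if a ball $B(x,s)$ with $d(x,p)\le2R$ and $s\le R/24$ contains more than half of $18A_0$, then $d(x,z)\le439s$.*

*Proof.* We always keep $d(y_t,y_{t+1})\le9r_t$, so the balls $18A_t$ are nested. Once $18A_t$ is a single point, that point is $z$ and all later centers equal $z$. This gives (D1).

The computation proceeds in rounds. Consider a round that starts at index $t$, and let $O=18A_t$ and $m=|O|\ge2$. Apply Lemma 3.3 to $O$; note that $s^*>0$. If $d(y_t,y^*)\le9r_t$ and $s^*\le r_t/4$, we *jump*: we set $y_{t'+1}=y^*$ for every $t'\ge t$ with $r_{t'}\ge4s^*$. These steps satisfy (D2). Indeed, more than $m/2\ge w(3A_{t'})/2$ points $u$ lie in $B(y^*,s^*)$, and each of them has $B(u,r_{t'}/\beta)\subseteq A_{t'+1}$.

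Whether or not we jump, the round ends with nine *ordinary steps*. Let $A$ be the current ball, let $r$ be its radius, and put $S=4A$.

- If $|S|<m^{2/3}$, query all pairs in $S$ and take as the next center a point $y\in3A$ maximizing $w(y,r/2)$. For $a$ as in (D2), every $u\in3A$ has $w(u,r/\beta)<a$. So (D2) holds.
- Otherwise take the point supplied by Lemma 3.2, with $q=\lceil m^{1/3}\rceil$ and $h=\lceil m/|S|\rceil\le q$. The lemma applies because $5A\subseteq O$, and it yields (D2). Evaluating the candidates against $O$ takes at most $mq$ queries.

Either way, an ordinary step takes $O(m^{4/3})$ queries and moves the center by at most $4r$.

We claim that at the end of the round the ball $18A$ has at most $m/2$ points. After a jump, its radius is less than $18\cdot4s^*/512<s^*/6$, and the claim follows from Lemma 3.3. If there was no jump and the claim failed, we would have $s^*\le6\cdot18r_t/512<r_t/4$ and
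$$d(y_t,y^*)\le8r_t+18r_t/512+s^*<9r_t,$$
so we would have jumped. This proves the claim, and the query bound follows by summing over rounds.

For the last statement, the first round has $s^*\le6s\le R/4$ and $d(x,y^*)\le7s$. It therefore jumps, and $d(y^*,z)\le72s^*\le432s$. (If $18A_0$ is a single point, the statement is immediate.) ∎

## 4. Online median placement

In sections 4.1–4.3 the weights are arbitrary, and we assume only a procedure that computes $\beta$-descents for some integer $\beta\ge2^{13}$. Put
$$\gamma=\beta^4,\qquad\tau=\gamma^{-5},\qquad\kappa=\tau/12,\qquad C=10\beta\gamma/\tau,\qquad M=2^{11}C^2.$$

Given a set $Z$ of facilities, let $\varphi(x)=d(x,Z)$. To handle all distance scales at once, we equip $U\setminus Z$ with the *distance ratio metric* of geometric function theory [16],
$$\rho(x,y)=\ln\Big(1+\frac{d(x,y)}{\min\{\varphi(x),\varphi(y)\}}\Big).$$
To verify the triangle inequality, assume $\varphi(x)\le\varphi(z)$. Since $\varphi(y)\le\varphi(x)+d(x,y)$, we have $1+d(x,z)/\varphi(x)\le(1+d(x,y)/\varphi(x))(1+d(y,z)/\varphi(y))$, as required. Directly from the definition, $\varphi(y)\le e^{\rho(x,y)}\varphi(x)$, and for $0<s\le1$,
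$$B(x,s\varphi(x)/2)\subseteq\{y:\rho(x,y)\le s\}\subseteq B(x,2s\varphi(x)).\tag{2}$$

### 4.1. Algorithm

Let $Z$ be the set announced so far. We query all distances from each new facility. If $cost(Z)$ ever becomes 0, we announce the remaining points in any order.

Choose any point $p_0$, put $R_0=\max_yd(p_0,y)$, and announce the endpoint $z_0$ of a descent from $B(p_0,R_0)$. Then run *phases* $k=1,2,4,\ldots$. Phase $k$ first computes a set $Q$ with $|Q|\le2k$ and $cost(Q)=O(opt_{2k})$, as described in section 4.4, and queries all distances from $Q$. It then repeats the following *batch* until $|Z|=2k$.

1. Compute $\varphi$ from the current $Z$, and put $\mu(y)=w(y)\varphi(y)$ and $V=cost(Z)$. These quantities, and the metric $\rho$, stay fixed during the batch.
2. If $cost(Q)\le\tau V/4$, the batch is *cheap*: put $P=Q\setminus Z$ and $\sigma=\tau$. Otherwise obtain $P$ and $\sigma$ by applying Lemma 3.1 to $(U\setminus Z,\rho)$ with masses $\mu$, radius $\tau$, $\Gamma=\gamma$, and $h=2Mk$.
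3. The *head* of $p\in P$ is $\{y:\rho(p,y)\le2\sigma\}$. Compute the *score* of each $p\in P$, namely the $\mu$-mass of its head. Mark all of $P$ live.
4. While $|Z|<2k$ and $cost(Z)\ge\frac{127}{128}V$, do the following. Select a live $p$ of maximum score. Mark dead every candidate within $\rho$-distance $\gamma\sigma/8$ of $p$. Announce the endpoint of a descent from $B(p,4\sigma\varphi(p))$.

For $j\ge1$, let $p_j$ be the candidate selected for $z_j$. Let $H_j$ be its head, $v_j$ its score, and $R_j$ the initial radius of its descent. Let $\varphi_j,\mu_j,V_j$ be the quantities fixed in its batch, and put $D_j=\varphi_j(z_j)$. For $j\ge0$, the *territory* of $j$ is $T_j=B(z_j,2\beta R_j)$. Note that $T_0=U$.

**Lemma 4.1.** *For $j\ge1$ the following hold.*

(i) *$H_j\subseteq B(p_j,R_j)$, $\tau D_j\le R_j\le D_j/\gamma$, and $D_j/2\le\varphi_j\le2D_j$ throughout $T_j$.*

(ii) *Territories from the same batch are disjoint.*

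(iii) *If $i<j$ and $u\in T_i\cap T_j$, then $D_j\le2d(u,z_i)$. In particular, $z_i\notin T_j$.*

*Proof.* We have $\tau\le\sigma\le2/\gamma^2$, and $d(p_j,z_j)\le\beta R_j$ by (D1). Part (i) follows from (2) and the fact that $\varphi_j$ is 1-Lipschitz. If $i\ne j$ belong to one batch, then (2) gives $d(p_i,p_j)>\gamma\max\{R_i,R_j\}/64$, whereas $T_j\subseteq B(p_j,3\beta R_j)$ and likewise for $i$. This proves (ii). In (iii), it follows that $z_i$ precedes the batch of $j$. Hence $D_j\le d(z_i,z_j)\le d(u,z_i)+2\beta D_j/\gamma$. ∎

The next lemma replaces the exact greedy choice of [13].

**Lemma 4.2.** *Step 4 always finds a live candidate. Moreover, if $j\ge1$, $g\ge v_j$, and $g>0$, then the set*
$$Y=\{y:\varphi_j(y)>0,\ \mu_j(B(y,3\kappa\varphi_j(y)))\le g\}$$
*satisfies $\mu_j(Y)\ge\min\{V_j,Mjg\}/16$.*

*Proof.* In a cheap batch, the points with $d(y,Q)>\tau\varphi(y)/2$ have mass at most $2\,cost(Q)/\tau\le V/2$. Move the mass of every other point to its nearest point of $Q$. By (2), the resulting $\nu$ satisfies (a)–(c) of Lemma 3.1. So these properties hold in every batch.

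At each selection the live candidates carry $\nu$-mass at least $\nu(P)/2>0$. Under the second alternative of (b), this holds because the batch has made fewer than $k$ selections. Under the first, the mass of a dead candidate came from points $y$ within $\rho$-distance $\gamma\sigma/8+\sigma\le1/(2\gamma)$ of a selected candidate. Each such $y$ is now within distance $\varphi(y)/2$ of a facility. The cost has fallen by at most $V/128$, so the dead mass is at most $V/64\le\nu(P)/2$.

Let $Y'$ be the set of points whose $\rho$-ball of radius $\tau/2$ has mass at most $g$. By (2), $Y'\subseteq Y$. When $p_j$ is selected, all live scores are at most $g$, so every point within $\rho$-distance $\sigma$ of a live candidate lies in $Y'$. Hence $\nu(P)\le2\mu(Y')$.

Let $X$ be a maximal set of points outside $Y'$ with pairwise $\rho$-distances greater than $\tau$. If $X$ is empty, then $\mu(Y')=V$. Otherwise $|X|\le V/g$, and (c) gives $4\mu(Y')\ge\min\{V,hg\}/4$. Finally, $h=2Mk\ge Mj$. ∎

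### 4.2. Competitive ratio

Fix $K$ and write $Z=Z_K$. Assume $cost(Z)>0$. All facility indices below are less than $K$. The following definitions depend on a threshold $f>0$.

(i) Index $j$ is *good* if $j=0$ or $v_j\ge f$, and *bad* otherwise. Let $b$ be the number of bad indices, and let $b^+\ge b$ be the number of $j\ge1$ with $v_j\le f$.

(ii) The *owner* of a point $u$ is the largest good $j$ with $u\in T_j$. By Lemma 4.1(iii), a good $j$ owns $z_j$.

(iii) Let $\xi(y)$ be the radius with $value(y,\xi(y))=f$, as in the facility location algorithm of [13]. Put $\psi(y)=\min\{d(y,Z),\xi(y)\}$ and $L=\sum_yw(y)\psi(y)$.

Since $value(y,r+d(x,y))\ge value(x,r)$, both $\xi$ and $\psi$ are 1-Lipschitz.

**Theorem 4.3.** *For every set $X$ of $K$ points, $cost(Z_K)\le2CM\cdot cost(X)$.*

*Proof.* Put $\Lambda=cost(Z)/M$. As a function of $f$, the quantity $L$ is continuous and nondecreasing, tends to 0 with $f$, and equals $cost(Z)$ for large $f$. The quantity $b$ is nondecreasing and left-continuous, with right limit $b^+$. Hence we can choose $f$ so that
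$$L+fb\le\Lambda\le L+fb^+.\tag{3}$$
Lemmas 4.5 and 4.6 below give
$$\Lambda\le C\,cost(X)+(C+1)fb^+\le C\,cost(X)+\Lambda/2.\qquad∎$$

**Lemma 4.4.** *Let $j$ be good and $0<r\le R_j$. If $u\in B(z_j,2\beta r)$ is not owned by $j$, then $w(u,r/(2\beta))\ge f/(8\beta r)$.*

*Proof.* The owner $l$ of $u$ exceeds $j$, so $D_l\le4\beta r$ by Lemma 4.1(iii). The head $H_l$ weighs at least $f/(2D_l)$. It lies within distance $3\beta R_l\le12\beta^2r/\gamma\le r/(2\beta)$ of $u$. ∎

The next lemma adapts the matching argument of [13, section 3.3] to our weaker descents.

**Lemma 4.5.** *For every $f>0$ and every set $X$ of $K$ points, $L\le C(cost(X)+fb)$.*

*Proof.* For $x\in X$ let $loss(x)=value(x,\psi(x)/\gamma)\le f$. For any point $y$,
$$\psi(y)\le d(x,y)+\psi(x)\le(\gamma+1)d(x,y)+\gamma\max\{0,\psi(x)/\gamma-d(x,y)\}.$$
Take $x$ nearest to $y$, multiply by $w(y)$, and sum. This gives
$$L\le(\gamma+1)cost(X)+\gamma\sum_{x\in X}loss(x).\tag{4}$$

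For good $j$, let $\theta_j$ be the least loss of a point of $X$ owned by $j$, or $f$ if there is none. Match each good index that owns a point of $X$ to such a minimizer, and complete the matching between indices and $X$ arbitrarily. Then
$$\sum_{x\in X}loss(x)\le\sum_{j\text{ good}}\theta_j+fb.\tag{5}$$

For each good $j$ with $\theta_j>0$, we find a radius $s_j\le R_j$ and a set $Y_j\subseteq B(z_j,\beta s_j)$ such that
$$s_j\,w(Y_j)\ge\tau\theta_j/2,\qquad d(y,X)\ge s_j/(2\beta)\ \text{ for all }y\in Y_j.\tag{6}$$
Let $A_0,A_1,\ldots$ be the descent of $j$. If $2A_0$ misses $X$, then $j\ge1$, and $s_j=R_j$ and $Y_j=H_j$ satisfy (6) by Lemma 4.1(i).

Now suppose that $2A_0$ meets $X$. Since $\theta_j>0$, we have $z_j\notin X$. So for some $t$, the ball $2A_t$ meets $X$ and $2A_{t+1}$ does not. Put $s_j=r=r_t$ and $a=\theta_j/(8\beta r)$. We claim that
$$w(x,r/(2\beta))\ge a\quad\text{for all }x\in X\cap B(z_j,2\beta r).\tag{7}$$
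If $j$ does not own $x$, this follows from Lemma 4.4. If $j$ owns $x$, then $\psi(x)/\gamma\le2\beta r/\gamma\le r/(2\beta)$, so $\theta_j\le loss(x)\le r\,w(x,r/(2\beta))$.

Applying (7) to a point of $X\cap2A_t$ gives $w(3A_t)\ge a$. If $w(A_{t+1})\ge a$, take $Y_j=A_{t+1}$. Otherwise let $Y_j$ be the set in (D2), which weighs at least $a/\beta$. By (7), none of its points is within $r/(2\beta)$ of $X$. In both cases (6) holds.

If $i<j$ and $y\in Y_i\cap Y_j$, then Lemma 4.1 gives $s_j\le D_j/\gamma\le2\beta s_i/\gamma\le s_i/2$. Hence the radii $s_j$ with $y\in Y_j$ sum to at most $4\beta\,d(y,X)$. Summing (6) yields $\sum\theta_j\le(8\beta/\tau)cost(X)$. The lemma follows from (4) and (5). ∎

It remains to show that few scores are small.

**Lemma 4.6.** *If $\Lambda=cost(Z)/M$ and $f$ satisfies (3), then $fb^+\le\Lambda/(4C)$.*

### 4.3. Proof of Lemma 4.6

First observe that $f\le\Lambda$. Indeed, $L<cost(Z)$, so some $y$ has $\psi(y)=\xi(y)$. The Lipschitz property of $\psi$ then gives $L\ge value(y,\xi(y))=f$.

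For $j\ge1$, call $B(z_j,\kappa D_j)$ the *core* of $j$, and let $\bar v_j$ be its $\mu_j$-mass. We show that, in total, scores exceed the masses of light cores by little.

**Lemma 4.7.** *Let $J$ be the set of good $j\ge1$ with $\bar v_j\le\min\{v_j,2f\}$. Then*
$$\sum_{j\in J}\min\{f,v_j-\bar v_j\}\le C\Lambda.$$

*Proof.* The indices that own a facility with a bad index contribute at most $fb$. Fix any other $j\in J$, let $A_0,A_1,\ldots$ be its descent, and put $a=f/(8\beta R_j)$. The core weighs at most $4f/D_j\le a/(2\beta)$. We find a radius $r$ with $\kappa D_j/\beta\le r\le R_j$, and a set $Y\subseteq B(z_j,\beta r)$ disjoint from the core, such that
$$w(Y)\ge\frac{\min\{f,v_j-\bar v_j\}}{2D_j},\qquad w(y,r/\beta)<a\ \text{ for all }y\in Y.$$

If $w(3A_0)<a$, take $r=R_j$ and let $Y$ be $H_j$ minus the core. Otherwise let $t$ be least with $w(A_{t+1})<a$. Such a $t$ exists because the balls eventually lie in the core. Then $w(3A_t)\ge a$, so $3A_t$ is not contained in the core, and (D1) gives $\beta r_t>\kappa D_j$. Take $r=r_t$ and let $Y$ be the set in (D2) minus the core. Its weight is at least $a/(2\beta)\ge4f/D_j$.

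Let $y\in Y$. Every $u\in B(y,r/(2\beta))$ has $w(u,r/(2\beta))<a\le f/(8\beta r)$, so $j$ owns $u$ by Lemma 4.4. The only facility that $j$ owns is $z_j$, and $y$ is outside the core. Thus $d(y,Z)\ge\min\{\kappa D_j,r/(2\beta)\}$. Also $\xi(y)>r/\beta$, since $value(y,r/\beta)<f$. Therefore $\psi(y)\ge\kappa D_j/(2\beta^2)$, and
$$\min\{f,v_j-\bar v_j\}\le\frac{4\beta^2}{\kappa}\sum_{y\in Y}w(y)\psi(y).$$
Since $j$ owns $Y$, these sets are disjoint for different $j$. The total is at most $(4\beta^2/\kappa)L+fb\le C\Lambda$. ∎

The next lemma says that a small score forces a later score that is only slightly larger. For $i\ge1$ put
$$\omega_i=\min\{V_i,Mif\},\qquad\eta_i=128C\Lambda/\omega_i.$$

**Lemma 4.8.** *Suppose $1\le i<K$, $f\le g\le2f$, $v_i\le g$, and $\eta_i\le1$. Then there is an index $j$ with $i<j<K$ and $v_j\le g+\eta_if$. Moreover, $j\ge2i$ if $\omega_i=Mif$, and $V_j\le\frac{127}{128}V_i$ if $\omega_i=V_i$.*

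*Proof.* Let $Y$ be the set of Lemma 4.2 for $i$ and $g$. In this proof "mass" means $\mu_i$-mass. The mass of $Y$ is at least $\omega_i/16$. Assign each $y\in Y$ to a facility of $Z$ within distance $\kappa\varphi_i(y)$, if there is one.

An unassigned $y$ has $value(y,\kappa\varphi_i(y))\le2\kappa g<f$, and hence $\psi(y)\ge\kappa\varphi_i(y)$. So the unassigned mass is at most $L/\kappa\le C\Lambda\le\omega_i/128$.

Suppose $z_j$ receives some points, and let $y$ be one of them with the largest $\varphi_i(y)$. The facility $z_j$ was not present when the batch of $i$ began. Thus $j\ge1$, $\varphi_j\le\varphi_i$, and $D_j\le2\varphi_i(y)$. Consequently $B(y,3\kappa\varphi_i(y))$ contains the core of $j$ and every point assigned to $z_j$. It follows that $\bar v_j\le g$, and that $z_j$ receives mass at most $g\le2f$.

By Lemma 4.7, at most $C\Lambda/(\eta_if)$ of the receiving facilities have $v_j>g+\eta_if$. Together they receive mass at most $2C\Lambda/\eta_i=\omega_i/64$. The other receiving facilities therefore receive at least $5\omega_i/128$. Let $z_j$ be the last of them. It receives at most $2f\le2\Lambda\le\omega_i/128$, so the facilities of $Z_j$ receive at least $\omega_i/32$. Hence
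$$2fj\ge\omega_i/32\qquad\text{and}\qquad cost(Z_j)\le V_i-\omega_i/64.$$
If $\omega_i=Mif$, the first inequality gives $j\ge2i$. If $\omega_i=V_i$, the second gives $cost(Z_j)\le\frac{63}{64}V_i<cost(Z_i)$, so $j>i$. The loop condition in step 4 then gives $V_j\le\frac{128}{127}cost(Z_j)\le\frac{127}{128}V_i$. ∎

We now prove Lemma 4.6. Suppose $fb^+>\Lambda/(4C)$, and let $i_0$ be the last index with $v_{i_0}\le f$. Then $i_0\ge b^+$. Starting from $g_0=f$, apply Lemma 4.8 repeatedly to obtain indices $i_0<i_1<\cdots$ with thresholds $g_{t+1}=g_t+\eta_{i_t}f$.

Consider any initial segment $i_0,\ldots,i_t$ constructed in this way. Along its indices with $\omega_i=Mif$, the value $\omega_i$ at least doubles each time and always exceeds $M\Lambda/(4C)$. Along its other indices, $\omega_i=V_i$ shrinks each time to at most $127/128$ of its previous value and is always at least $cost(Z)=M\Lambda$. Summing two geometric series,
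$$\sum_{s\le t}\eta_{i_s}\le\frac{128C\,(8C+128)}{M}\le1.$$
Thus $g_t\le2f$ and $\eta_{i_t}\le1$, and Lemma 4.8 applies again. We obtain infinitely many indices below $K$, a contradiction. ∎

### 4.4. Query complexity

To compute $Q$ we use the following result of Guha et al. [10]; see also [7, Lemma 3.1]. Partition a weighted metric space arbitrarily, find a constant-factor approximate $k$-median configuration in each part, and move the weight of each point to its center. Then a constant-factor approximate configuration for the resulting instance is also one for the original instance. We apply this with $2k$ centers and $\lceil(n/k)^{2/3}\rceil$ nearly equal parts, using [13] as the subroutine. It takes $O(n^{4/3}k^{2/3})$ queries.

In phase $k$, a batch that is not cheap begins with $V<4\,cost(Q)/\tau=O(opt_{2k})$. Every batch except the last reduces the cost by a constant factor, and the cost never falls below $opt_{2k}$. So the phase has $O(1)$ batches that are not cheap, and steps 2 and 3 take $O(n^{4/3}k^{2/3})$ queries in each. In a cheap batch these steps need no new queries. The distances from $Q$ and from the new facilities take $O(nk)$ queries. Hence
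$$\text{apart from descents, phase }k\text{ makes }O(n^{4/3}k^{2/3})\text{ queries.}\tag{8}$$
This holds for arbitrary weights.

**Theorem 4.9.** *For unit weights, the algorithm with the descents of Lemma 3.4 is constant-competitive and makes $O(n^{4/3}k^{2/3})$ queries before its $k$th announcement, for every $k$.*

*Proof.* The ratio follows from Theorem 4.3. The first descent takes $O(n^{4/3})$ queries. Statement (8), Lemma 3.4, and Lemma 4.10 below bound the queries of each phase, and these bounds form a geometric series. ∎

Let $O_j=B(p_j,18R_j)$, and note that $z_j\in O_j\subseteq T_j$.

**Lemma 4.10.** *For unit weights, the sum of $|O_j|^{4/3}$ over the facilities of phase $k$ is $O(n^{4/3}k^{1/3})$.*

*Proof.* Within a batch the sets $O_j$ are disjoint, so the batches that are not cheap contribute $O(n^{4/3})$.

Fix $m\le n$, and consider the facilities from cheap batches of the phase with $m\le|O_j|\le1.1m$. Suppose a point $u$ lies in $s$ of these sets. Relabel the corresponding facilities $1,\ldots,s$ in order. They come from different batches, each with $\sigma=\tau$. For $i<j$, Lemma 4.1 gives
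$$\varphi_j(p_j)\le2D_j\le144R_i,\qquad R_j\le576\tau R_i,\qquad d(p_i,p_j)\le19R_i.\tag{9}$$

Fix $i<s$. By (2) and (9), the point $p_s\in Q$ is a candidate in the batch of $i$, at $\rho$-distance at most $152\tau$ from $p_i$, and its head in that batch contains $O_s$. It is marked dead no later than the selection of $p_i$. Let $p_i'$ be the candidate whose selection marks it dead, and let $H_i'$ be the head of $p_i'$. The score of $p_i'$ is at least that of $p_s$. Both heads lie within $\rho$-distance $\gamma\tau/4$ of $p_i$, where $\varphi_i$ varies by a factor less than $10/9$. Therefore
$$|H_i'|\ge0.9m\qquad\text{and}\qquad H_i'\subseteq B(p_i,\gamma\tau\varphi_i(p_i)/2).$$

We claim that $H_i'$ and $H_j'$ are disjoint for $i<j<s$. By (9), $H_j'\subseteq B(p_i,20R_i)\subseteq T_i$. If $p_i'\ne p_i$, the claim follows from Lemma 4.1(ii).

Suppose instead that $p_i'=p_i$ and the two heads meet. Put $r=4\tau\varphi_j(p_j')\le2R_j\le R_i/24$. The ball $B(p_j',r)$ contains $H_j'$ and meets $B(p_i,R_i)$. So its center is within $2R_i$ of $p_i$, and it holds more than half of $O_i$. Lemma 3.4 gives $d(p_j',z_i)\le439r<\varphi_j(p_j')$. This is impossible, because $z_i$ precedes the batch of $j$.

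It follows that $s\le1+n/(0.9m)\le3n/m$. Counting incidences between points and sets, at most $3n^2/m^2$ of the sets have size between $m$ and $1.1m$. Hence $O(n^2/m^2)$ of them have size at least $m$, and the $t$th largest has size $O(n/\sqrt t)$. Summing $(n/\sqrt t)^{4/3}$ over $t\le k$ proves the lemma. ∎

The running time is close to the number of queries. For unit weights there are $O(\ell+\log n)$ batches per phase, a cheap batch computes its scores in $O(nk)$ time, and a descent passes through $O(\ell)$ scales. With unit-cost arithmetic, the first $k$ facilities therefore take $O(n^{4/3}k^{2/3}+nk(\ell+\log n))$ time.

## 5. Arbitrary weights

Only the implementation and cost of the descents used unit weights.

**Theorem 5.1.** *For every fixed $\varepsilon>0$ there is a deterministic online median algorithm for arbitrary nonnegative weights whose competitive ratio is bounded by a constant depending only on $\varepsilon$, and which makes $O(n^{4/3}k^{2/3}+\ell n^{4/3+\varepsilon})$ queries before its $k$th announcement, for every $k$.*

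*Proof.* Let $E=\lceil1/\varepsilon\rceil$, $\lambda=2(E+3)$, and $\beta=\max\{2^{13},2\lambda\}$. Given $A_t$, put $S_i=(3+i)A_t$ for $0\le i\le E$.

If $w(S_E)\ge n\,w(S_0)$, let $y_{t+1}$ be a heaviest point of $S_E$. Then $w(A_{t+1})\ge w(3A_t)$, and (D2) is vacuous. Otherwise $w(S_{i+1})\le n^{1/E}w(S_i)$ for some $i<E$. In this case Lemma 3.2, with $S=S_i$, $r=r_t$, and $h=\lceil n^{1/E}\rceil$, supplies $y_{t+1}$.

The balls $\lambda A_t$ are nested, and we stop when a single point $z$ remains. Since $\lambda A_t\subseteq B(z,\beta r_t)$, the result is a $\beta$-descent. After $n$ initial queries, step $t$ takes $O(|\lambda A_t|^{4/3}n^\varepsilon)$ queries.

Suppose that $u\in\lambda A_t$ in the descent of $i$, and that $u\in T_j$ for some $j>i$. Lemma 4.1 gives $R_j\le2\beta r_t/\gamma\le r_t/2$. So, over the whole execution, the radii of the steps that involve $u$ decrease geometrically, and there are $O(\ell)$ such steps. Thus $\sum|\lambda A_t|=O(\ell n)$ and $\sum|\lambda A_t|^{4/3}=O(\ell n^{4/3})$, where the sums range over all steps of all descents. The theorem follows from (8) and Theorem 4.3. ∎

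## 6. Concluding remarks

Our bounds match for unit weights and sufficiently large constant ratios. We do not know whether the additive term in Theorem 5.1 can be removed, nor the smallest ratio achievable with $O(n^{4/3}k^{2/3})$ queries.

We have followed [13] in requiring a new facility at every step. Some later work [6] lets the $k$th configuration have fewer than $k$ facilities. Our upper bounds, and the $\Omega(n^{4/3})$ lower bound for the first facility, hold in that model as well. The lower bound for larger $k$ uses the requirement, and the relaxed model may have a better dependence on $k$.
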